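\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ks}{K^\star}
\newcommand{\one}{\mathbf 1}

\title{The Exact Size of an Optimal Epistemic Congress}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textit{Sixty or seventy men may be more properly trusted with a given degree of power than six or seven. But it does not follow that six or seven hundred would be proportionably a better depositary. (Federalist Paper No.~55)} \hfill -- James Madison
\end{quote}

\begin{abstract}
The $k$ most competent of $n$ voters settle a binary question by majority. Which $k$ makes a mistake least likely? When competences are the expected order statistics of the uniform distribution, Revel, Lin and Halpern placed the answer between about $0.17n$ and $0.5n$, and conjectured that it is near $n/4$. We prove that for every $n$ it is within $4$ of $\alpha n$, where $\alpha=0.25557\ldots$ is an explicit transcendental number. Outside a set of $n$ of density zero, we determine it exactly. For competences $p$ drawn from an arbitrary nontrivial distribution, we show that the optimal size is linear with high probability if and only if $\Pr[p>1-\eps]=o(1/\log(1/\eps))$. Under this condition we identify the limiting fraction, and for regular distributions we prove a central limit theorem. When the condition fails, a single voter beats every larger congress with a probability that does not tend to zero.
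\end{abstract}

\section{Introduction}
Adding seats to a congress has two opposite effects. More votes make it easier for individual mistakes to cancel. But if seats are filled in order of competence, each new member is less reliable than those already seated. The epistemic view of voting, in which one of two alternatives is objectively right, makes this trade-off precise: the best size is the one that minimizes the probability of a wrong majority. The same problem arises when one decides how many classifiers or crowd workers to keep in an unweighted ensemble.

\citet{RLH} showed that the optimal size $\Ks$ is linear in the population $n$ in two settings. Their main theorem concerns the competences $\frac{n}{n+1},\frac{n-1}{n+1},\dots,\frac1{n+1}$, and states that
\begin{equation}\label{eq:RLH}
(3-2\sqrt2)\,n-O(1)\le \Ks\le \tfrac12 n+O(1).
\end{equation}
Simulations led them to conjecture a value close to $n/4$. Their second theorem gives linear bounds, again with different constants, for competences sampled from a continuous distribution that has a Lipschitz quantile function and is supported away from $0$ and $1$.

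Two questions remain. What is the optimal fraction of the population? And for which distributions is the optimal size linear at all? We answer both.

\subsection{Our Contribution}
We first close the gap in \eqref{eq:RLH}. Theorem~\ref{thm:uniform} gives explicit constants $\alpha=0.25557\ldots$ and $\beta=-0.137\ldots$ with
\[
|\Ks-\alpha n|<4\ \text{ for every }n,\qquad\text{and}\qquad |\Ks-\alpha n-\beta|\le 1+O(1/n).
\]
Since $\Ks$ is odd, the second bound determines it for all $n$ outside a set of density zero. The value $n/4$ is therefore about two percent too small.

We then consider competences sampled from any distribution, allowing atoms and support reaching $1$. Apart from two trivial cases, the optimal size is linear with high probability exactly when
\[
\Pr[p>1-\eps]=o\big(1/\log(1/\eps)\big)\qquad(\eps\to0).
\]
It is linear almost surely exactly when $\E\log\frac1{1-p}<\infty$ (Theorem~\ref{thm:dichotomy}). Under the first condition, a maximization over one real variable gives both the optimal fraction and the exponential rate of the optimal error probability (Theorem~\ref{thm:limit}). For a class that includes all beta distributions, $\Ks$ has Gaussian fluctuations of order $\sqrt n$ (Theorem~\ref{thm:clt}). For instance, for $\mathcal U(0.1,0.9)$ the interval $[0.186,0.813]$ that \citet{RLH} obtain for $\Ks/n$ shrinks to one number, approximately $0.302$.

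\subsection{Related Work}
The closest work is that of \citet{RLH}. We adopt their model and their comparison of the sizes $k$ and $k+2$, and we use their lower bound to dispose of small $k$ in Theorem~\ref{thm:uniform}. They bound a ratio of two point probabilities by double counting. We locate the place where the comparison changes sign, by tilting the votes and applying a theorem of \citet{Darroch}. Earlier, \citet{KP} gave criteria and an algorithm for the best committee size when competence falls with size. \citet{MX} obtained a linear optimum in a model where each group of voters sends one representative.

The error exponent of majority voting for a given panel of unequal voters was found by \citet{GLZ}, under conditions that limit how close competences come to $1$. Parts (a) and (c) of Lemma~\ref{lem:bounds} are a finite version of their Cram\'er--Chernoff estimate that needs no such condition.

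\citet{Karge} optimizes an error exponent over participation rules. His Proposition~1 uses the observation that, for a fixed Chernoff parameter, a voter helps exactly when her log-odds exceed that parameter. The same observation is behind Theorem~\ref{thm:limit}. His objective is different from ours: the rule is fixed before the population is drawn, and the error is averaged over the draw. The answers differ too. Applied to $\mathcal U(0,1)$, his threshold equation admits a fraction $1-1/\sqrt2\approx0.293$ of the voters, whereas the best congress for the realized population contains a fraction $\alpha$.

If votes may be weighted, the optimal weights are the log-odds \citep{NP}, and \citet{BH} study how often the optimal weighted rule follows a single expert. In this paper all members have equal weight.

\section{Model}
There are $n$ voters with competences $1>p_{(1)}\ge\dots\ge p_{(n)}\ge0$. Given the competences, votes are independent, and the voter of rank $i$ is right with probability $p_{(i)}$. We write
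\[
q_{(i)}=1-p_{(i)},\qquad w_{(i)}=\log\frac{p_{(i)}}{q_{(i)}}\in[-\infty,\infty),\qquad v_{(i)}=\log\frac1{q_{(i)}}.
\]
Let $Y_k$ count the wrong votes among the top $k$ voters. The congress of size $k$ fails with probability $\err_k=\Pr[Y_k\ge k/2]$. This probability is always conditional on the competences.

For even $k$ we have $\err_k\ge\err_{k-1}$, so the minimum over $1\le k\le n$ is attained at an odd size. We let $\Ks$ be any odd minimizer. Our results hold however ties between odd minimizers are broken.

\section{Optimal Congress Size}
A good congress rarely has a close vote, yet only close votes can be changed by two new members. We therefore pass to a measure under which close votes are typical. For $\theta\in\mathbb R$, let
\[
s(q,\theta)=\frac{qe^{2\theta}}{1-q+qe^{2\theta}},\qquad g(p,\theta)=-\log\big(pe^{-\theta}+(1-p)e^{\theta}\big).
\]
Under $\Pr_\theta$, voters err independently, the voter of rank $i$ with probability $s(q_{(i)},\theta)$. Comparing the probabilities of each vector of votes gives
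\begin{equation}\label{eq:tilt}
\Pr[Y_k=j]=\Pr\nolimits_\theta[Y_k=j]\,\exp\Big(-\theta(2j-k)-\sum_{i\le k}g(p_{(i)},\theta)\Big).
\end{equation}
We will also use the identities
\[
1-2s(q_{(i)},\theta)=\tanh(w_{(i)}/2-\theta)=\partial_\theta g(p_{(i)},\theta),
\]
and two facts about sums of Bernoulli variables.

\begin{lemma}[\citealp{Darroch}; see also \citealp{Pitman}]\label{lem:darroch}
A sum of independent Bernoulli variables has a log-concave mass function, and each of its modes differs from its mean by less than $1$.
\end{lemma}

\begin{lemma}\label{lem:edgeworth}
Let $Y$ be a sum of independent Bernoulli variables with parameters $s_i$. Put $\sigma^2=\sum s_i(1-s_i)$ and $\kappa=\sum s_i(1-s_i)(1-2s_i)$, and suppose $\sigma>0$. If $\ell$ is an integer and $z=\ell+\frac12-\E Y$ satisfies $|z|\le1$, then
\[
\Pr[Y=\ell]-\Pr[Y=\ell+1]=\frac{z+\kappa/(2\sigma^2)}{\sqrt{2\pi}\,\sigma^3}+O(\sigma^{-5}),
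\]
with an absolute implied constant.
\end{lemma}

Lemma~\ref{lem:edgeworth} is a form of the classical skewness correction to the mode \citep[see][for identically distributed summands]{Hall}. We prove it in Appendix~\ref{app:edgeworth}. Together, the two facts give a test for whether two more seats help.

\begin{lemma}\label{lem:key}
Let $k\le n-2$ be odd, with $p_{(k+2)}>0$. Put
\[
\theta_k=\frac{w_{(k+1)}+w_{(k+2)}}2,\qquad D_k=\sum_{i\le k}\tanh(w_{(i)}/2-\theta_k).
\]
Let $\sigma_k^2,\kappa_k$ be the quantities of Lemma~\ref{lem:edgeworth} for $s_i=s(q_{(i)},\theta_k)$, $i\le k$.
\begin{itemize}
\item[(a)] If $D_k\le-1$, then $\err_{k+2}<\err_k$. If $D_k\ge1$, then $\err_{k+2}>\err_k$.
\item[(b)] There is an absolute constant $C$ such that, if $|D_k+\kappa_k/\sigma_k^2|>C/\sigma_k^2$, then $\err_{k+2}-\err_k$ is nonzero and has the sign of $D_k+\kappa_k/\sigma_k^2$.
\end{itemize}
\end{lemma}

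\begin{proof}
Write $k=2\ell+1$. Two new members reverse a decision exactly when it had margin one and both oppose it. Hence, as in Lemma~1 of \citet{RLH},
\begin{equation}\label{eq:step}
\err_{k+2}-\err_k=q_{(k+1)}q_{(k+2)}\Big(\Pr[Y_k=\ell]-e^{2\theta_k}\Pr[Y_k=\ell+1]\Big).
\end{equation}
By \eqref{eq:tilt}, this is a positive multiple of $\Delta=\Pr_{\theta_k}[Y_k=\ell]-\Pr_{\theta_k}[Y_k=\ell+1]$.

Under $\Pr_{\theta_k}$, the mean of $Y_k$ is $(k-D_k)/2$. Its mass function is positive and log-concave on $\{0,\dots,k\}$, so it increases strictly up to its first mode and decreases strictly after its last. If $D_k\ge1$, the mean is at most $\ell$. By Lemma~\ref{lem:darroch} so is every mode, and $\Delta>0$. If $D_k\le-1$, every mode is at least $\ell+1$, and $\Delta<0$. This proves (a).

Since $|\kappa_k|<\sigma_k^2$, part (b) follows from (a) when $|D_k|\ge1$. Otherwise apply Lemma~\ref{lem:edgeworth} with $z=D_k/2$.
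\end{proof}

\subsection{Standard Uniform Distribution}
Here $p_{(i)}=\frac{n+1-i}{n+1}$, as in \eqref{eq:RLH}. A congress containing a fraction $x$ of the voters has its last member at log-odds about $\vartheta(x)=\log\frac{1-x}x$. The continuous counterpart of $D_k/k$ is thus
\[
m(x)=\frac1x\int_0^x\tau_x(q)\dd q,\qquad\text{where }\ \tau_x(q)=1-2s(q,\vartheta(x)).
\]
For $x\le\frac12$, the function $\tau_x$ is decreasing and convex, with $\tau_x(0)=1$ and $\tau_x(x)=2x-1$.

\begin{lemma}\label{lem:m}
The function $m$ has exactly one zero $\alpha$ in $(0,\frac12)$. It is the solution in that interval of
\begin{equation}\label{eq:alpha}
\log\frac{1-\alpha}{\alpha}=\frac{(1-2\alpha)(1-2\alpha+2\alpha^2)}{2\alpha(1-\alpha)^2}.
\end{equation}
It is transcendental, and $0.2555<\alpha<0.2556$. Moreover,
\[
\lambda:=\alpha m'(\alpha)=\frac{1-3\alpha}{(1-\alpha)(1-2\alpha)}>0,
\]
and we have $m(x)\le-\frac52(\alpha-x)$ on $(0,\alpha]$ and $m(x)\ge2(x-\alpha)$ on $[\alpha,\frac12]$.
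\end{lemma}

\begin{proof}
Substituting $q=xu$ gives
\[
m(x)=1-2\int_0^1\frac{u(1-x)^2}{u+(1-2u)x}\dd u .
\]
As a function of $x\in(0,1)$, the integrand is $u$ times the square of an affine function divided by a positive affine function. It is therefore convex, and $m$ is concave. Since $m(0+)=-1$ and $m(\frac12)=\frac12$, there is exactly one zero in $(0,\frac12)$. For $x<\frac12$, integration yields
\[
m(x)=\frac{2x(1-x)^2}{(1-2x)^2}\,\phi(x),\qquad
\phi(x)=\log\frac{1-x}x-\frac{(1-2x)(1-2x+2x^2)}{2x(1-x)^2}.
\]
This gives \eqref{eq:alpha}. The values $\phi(0.2555)\approx-1.6\cdot10^{-4}$ and $\phi(0.2556)\approx5.1\cdot10^{-5}$ locate the root. If $\alpha$ were algebraic, then by \eqref{eq:alpha} an algebraic number other than $1$ would have an algebraic logarithm, contrary to the Hermite--Lindemann theorem.

Next, $\phi'(x)=\frac{(1-2x)(1-3x)}{2x^2(1-x)^3}$. This gives the formula for $\lambda$, and
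\[
m'(\alpha)\ge\frac{0.2332}{0.2556\cdot0.7445\cdot0.489}>\frac52 .
\]
By concavity, $m$ lies below its tangent at $\alpha$. On $[\alpha,\frac12]$ it lies above its chord, whose slope is $1/(1-2\alpha)>2$.
\end{proof}

For the constant term, write $s=s(q,\vartheta(\alpha))$ and define
\begin{equation}\label{eq:beta}
I_2=\int_0^\alpha s(1-s)\dd q,\quad I_3=\int_0^\alpha s(1-s)(1-2s)\dd q,\quad
\beta=\alpha-\frac12+\frac{2\alpha-\frac12-I_3/I_2}{\lambda}.
\end{equation}
Appendix~\ref{app:constants} evaluates the integrals. Numerically, $\alpha\approx0.255576$ and $\beta\approx-0.1374$.

\begin{theorem}\label{thm:uniform}
Suppose $p_{(i)}=\frac{n+1-i}{n+1}$. Then $|\Ks-\alpha n|<4$ for every $n$, and
\[
|\Ks-\alpha n-\beta|\le1+O(1/n).
\]
For all $n$ outside a set of natural density zero, $\Ks$ is the odd integer nearest to $\alpha n+\beta$.
\end{theorem}

\begin{proof}
Let $N=n+1$, so that $q_{(i)}=i/N$ and $w_{(i)}=\vartheta(i/N)$. Throughout, $k=2\ell+1\le n-2$.

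\emph{Step 1: if $k\ge\alpha n+2$, then $\err_{k+2}>\err_k$.} Put $x=(k+1)/N$. Then $N(x-\alpha)>\frac52$ and $\theta_k\le\vartheta(x)$. Suppose first that $x\le\frac12$. The trapezoid rule overestimates the integral of a convex function, so
\[
D_k\ge\sum_{i=1}^k\tau_x(i/N)\ge Nx\,m(x)-\frac{\tau_x(0)+\tau_x(x)}2=x\big(Nm(x)-1\big)\ge\frac14(5-1)=1,
\]
where the last inequality uses Lemma~\ref{lem:m}. If $x>\frac12$, then $\theta_k<0$, and
\[
D_k\ge\sum_{i=1}^k\Big(1-\frac{2i}N\Big)=\frac{k(N-k-1)}N\ge1
\]
because $k\ge3$ and $N-k-1\ge2$. In both cases Lemma~\ref{lem:key}(a) applies.

\emph{Step 2: if $k\le\alpha n-4$, then $\err_{k+2}<\err_k$.} For $k+1<(3-2\sqrt2)n$, this is shown in the proof of Theorem~1 of \citet{RLH}. They prove that $\Pr[Y_k=\ell]\le\frac{4n}{k+3}\Pr[Y_k=\ell+1]$ and that $e^{2\theta_k}>\frac{4n}{k+3}$ in this range, so \eqref{eq:step} is negative.

In the remaining range $n\le5.83(k+1)$. Thus $k+4\le\alpha n<1.491(k+1)$, which forces the odd number $k$ to be at least $7$. Put
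\[
y=k+\tfrac32\ge8.5,\qquad d=\alpha N-y>2.75,\qquad x=y/N\in(0.17,\alpha).
\]
Then $xd=\alpha\,\frac{yd}{y+d}>0.53$, since $\frac{yd}{y+d}$ increases in both variables. Convexity of $\vartheta$ on $(0,\frac12]$ gives $\theta_k\ge\vartheta(x)$. The midpoint rule underestimates the integral of a convex function, so
\[
D_k\le\sum_{i=1}^k\tau_x(i/N)\le N\int_{1/(2N)}^{x-1/N}\tau_x(q)\dd q .
\]
On the omitted interval $[0,\frac1{2N}]$ we use $\tau_x(q)\ge1-2q(1-x)^2/x^2$. On $[x-\frac1N,x]$ we use $\tau_x(q)\ge2x-1$. Lemma~\ref{lem:m} gives $Nx\,m(x)\le-\frac52xd$. Therefore
\[
D_k\le Nx\,m(x)+\frac12-2x+\frac{(1-x)^2}{4xy}\le-1.325+0.5-0.34+0.12<-1,
\]
and Lemma~\ref{lem:key}(a) applies again. Steps 1 and 2 show that $\alpha n-4<\Ks<\alpha n+4$.

\emph{Step 3: the constant term.} Let $n$ be large, $|k-\alpha n|\le6$, and $x=(k+\frac32)/N$. Then $x=\alpha+O(1/n)$ and $\theta_k=\vartheta(x)+O(n^{-2})$. The function $s(q,\theta)$ is smooth on $[0,1]\times\mathbb R$, so the midpoint rule gives
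\begin{align*}
D_k&=N\int_{1/(2N)}^{x-1/N}\tau_x(q)\dd q+O(1/n)=Nx\,m(x)-\tfrac12\tau_x(0)-\tau_x(x)+O(1/n)\\
&=\lambda\big(k+\tfrac32-\alpha N\big)+\tfrac12-2\alpha+O(1/n).
\end{align*}
Likewise $\sigma_k^2=NI_2+O(1)$ and $\kappa_k=NI_3+O(1)$. By the definition of $\beta$,
\[
D_k+\kappa_k/\sigma_k^2=\lambda(k+1-\alpha n-\beta)+O(1/n).
\]
Optimality gives $\err_{\Ks+2}\ge\err_{\Ks}$, so Lemma~\ref{lem:key}(b) at $k=\Ks$ yields $\Ks+1-\alpha n-\beta\ge-O(1/n)$. Similarly, $k=\Ks-2$ yields $\Ks-1-\alpha n-\beta\le O(1/n)$.

Hence $|\Ks-\alpha n-\beta|\le1+C'/n$ for a constant $C'$. Only one odd integer satisfies this inequality, unless $\alpha n+\beta$ is within $C'/n$ of an even integer. Such $n$ have density zero, because $\alpha$ is irrational and so $\alpha n$ is equidistributed modulo $2$.
\end{proof}

Equation~\eqref{eq:alpha} also explains why simulations suggest $n/4$. At $\frac14$ its two sides are $\log3=1.0986\ldots$ and $\frac{10}9=1.1111\ldots$

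\subsection{Arbitrary Distributions}\label{sec:general}
Now let $p_1,p_2,\dots$ be independent draws from $\dist$, with the first $n$ forming the population. For $p\sim\dist$, we call $\dist$ \emph{nontrivial} if $\Pr[p=1]=0$ and $\Pr[p>\frac12]>0$. The other cases need no analysis. In the first, an infallible voter eventually appears. In the second, no majority is more accurate than its best member. Put
\[
W=\log\frac p{1-p},\quad V=\log\frac1{1-p},\quad S(\theta)=\Pr[W>\theta],\quad T(x)=\Pr[V>x].
\]
Our only assumption on a nontrivial $\dist$ is
\begin{equation}\label{eq:tail}
xT(x)\to0\qquad(x\to\infty),
\end{equation}
which is the condition from the introduction with $\eps=e^{-x}$. Section~\ref{sec:dictator} shows that it is necessary. With $g^+=\max(g,0)$, define
\[
\Psi(\theta)=\E\,g^+(p,\theta),\quad \Psi^\star=\sup_{\theta\ge0}\Psi(\theta),\quad
\Theta=\{\theta\ge0:\Psi(\theta)=\Psi^\star\},\quad \mathcal A=\{S(\theta):\theta\in\Theta\}.
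\]

\begin{theorem}\label{thm:limit}
Let $\dist$ be nontrivial and satisfy \eqref{eq:tail}. Then $\mathcal A$ is nonempty, $\inf\mathcal A>0$, and
\[
\inf_{a\in\mathcal A}\Big|\frac{\Ks}n-a\Big|\to0,\qquad -\frac1n\log\err_{\Ks}\to\Psi^\star
\]
in probability. If $\E V<\infty$, both limits hold almost surely. If $\E(1-p)^{-b}<\infty$ for some $b>0$, a deviation of any fixed size from either limit has probability $e^{-\Omega(n)}$.
\end{theorem}

In particular, if $\Psi$ has a unique maximizer $\theta^\star$, then $\Ks/n\to S(\theta^\star)$. Up to $o(n)$ members, the optimal congress then consists of the voters whose log-odds exceed $\theta^\star$. The proof rests on three lemmas. Let $\psi_\theta(w)=\tanh(w/2-\theta)\one\{w>\theta\}$.

\begin{lemma}\label{lem:Psi}
Under the assumptions of Theorem~\ref{thm:limit}, $0<\Psi^\star<\infty$, the set $\Theta$ is a nonempty compact subset of $(0,\infty)$, and $\inf\mathcal A>0$. Every $\theta\in\Theta$ satisfies $\Pr[W=\theta]=0$ and $\E\psi_\theta(W)=0$.
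\end{lemma}

\begin{proof}
We have $g(p,0)=0$ and $|\partial_\theta g|\le1$. For $\theta>0$, the function $g(\cdot,\theta)$ is continuous and strictly increasing on $[0,1]$, and it vanishes when the log-odds equal $\theta$. Hence $\Psi$ is continuous and
\[
0\le\Psi(\theta)\le\theta S(\theta)\le\theta T(\theta).
\]
So $\Psi$ vanishes at $0$ and at infinity. It is positive for small $\theta>0$, because $\Pr[W>0]>0$. This proves the claims about $\Psi^\star$ and $\Theta$, and shows that $\inf\mathcal A\ge\Psi^\star/\max\Theta$.

By dominated convergence, the one-sided derivatives at $\theta>0$ are
\begin{equation}\label{eq:deriv}
\Psi'(\theta+)=\E\psi_\theta(W),\qquad \Psi'(\theta-)=\E\psi_\theta(W)-\Pr[W=\theta]\tanh(\theta/2).
\end{equation}
At a maximizer, $\Psi'(\theta-)\ge0\ge\Psi'(\theta+)$. This forces $\Pr[W=\theta]=0$ and $\E\psi_\theta(W)=0$.
\end{proof}

\begin{lemma}\label{lem:bounds}
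For any competences and any odd $k=2\ell+1\le n$:
\begin{itemize}
\item[(a)] $-\log\err_k\ge\sum_{i\le k}g(p_{(i)},\theta)$ for every $\theta\ge0$;
\item[(b)] $-\log\err_k\le(\ell+1)\,v_{(\ell+1)}$;
\item[(c)] if $k\ge3$, then $-\log\err_k\le\sum_{i\le k}g(p_{(i)},\theta)+\theta+\log(k+1)$ for some $\theta\in[0,v_{(\lceil k/4\rceil)}+2]$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), sum \eqref{eq:tilt} over $j>k/2$. For (b), the congress fails whenever the voters of ranks $\ell+1,\dots,2\ell+1$ all err, and each of them errs with probability at least $q_{(\ell+1)}$.

For (c), note that a mode of $Y_k$ has probability at least $1/(k+1)$. If $\E Y_k\ge\ell+1$, every mode is at least $\ell+1$ by Lemma~\ref{lem:darroch}, and $\theta=0$ works. Suppose $\E Y_k<\ell+1$. At $\theta=v_{(\lceil k/4\rceil)}+2$ we have $s(q_{(i)},\theta)\ge0.9$ for all $i\ge\lceil k/4\rceil$. The tilted mean is then at least $0.9\cdot\frac34k\ge\ell+1$. By continuity, some $\theta$ in the stated interval makes the tilted mean exactly $\ell+1$. For that $\theta$ the mode is $\ell+1$, and \eqref{eq:tilt} with $j=\ell+1$ proves the bound.
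\end{proof}

The next lemma is deterministic. Its hypothesis \eqref{eq:top} prevents a few exceptional voters from competing with a congress of linear size.

\begin{lemma}\label{lem:deterministic}
Let $\dist$ be as in Theorem~\ref{thm:limit}, and fix $\delta\in(0,1]$ and $\eps=\Psi^\star/2$. Consider populations of sizes $n\to\infty$ whose empirical distributions converge weakly to $\dist$ and which satisfy
\begin{equation}\label{eq:top}
j\,v_{(j)}\le\eps n\qquad\text{for all }1\le j\le\delta n.
\end{equation}
Then both limits in Theorem~\ref{thm:limit} hold along this sequence.
\end{lemma}

\begin{proof}
For each fixed $\theta$, weak convergence gives $\frac1n\sum_{i\le n}g^+(p_{(i)},\theta)\to\Psi(\theta)$. Choose $\theta_0\in\Theta$ and seat all voters with $w_{(i)}>\theta_0$, dropping the last one if their number is even. Since $g(p,\theta_0)\le\theta_0$, Lemma~\ref{lem:bounds}(a) shows that
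\[
-\tfrac1n\log\err_{\Ks}\ge\Psi^\star-o(1).
\]
By Lemma~\ref{lem:bounds}(b) and \eqref{eq:top}, every odd $k\le\delta n$ has $-\frac1n\log\err_k\le\Psi^\star/2$. Hence $\Ks>\delta n$ for large $n$.

Let $\hat\theta_n$ be the parameter that Lemma~\ref{lem:bounds}(c) provides for $k=\Ks$. Applying \eqref{eq:top} at $j=\lceil\delta n/4\rceil$ gives $\hat\theta_n\le4\eps/\delta+2$ for large $n$. Every subsequence therefore has a further subsequence on which $\hat\theta_n\to\theta$ and $\Ks/n\to a$, for some $\theta$ and $a$. Along it, since $|\partial_\theta g|\le1$,
\begin{align*}
\Psi^\star-o(1)\le-\frac1n\log\err_{\Ks}&\le\frac1n\sum_{i\le\Ks}g(p_{(i)},\theta)+o(1)\\
&\le\frac1n\sum_{i\le n}g^+(p_{(i)},\theta)+o(1)=\Psi(\theta)+o(1).
\end{align*}
Thus $\theta\in\Theta$, and every term in this chain tends to $\Psi^\star$.

It remains to show that $a=S(\theta)$. The two sums in the chain differ by $o(n)$. Their difference is the sum of $|g(p_{(i)},\theta)|$ over members with $w_{(i)}<\theta$ and nonmembers with $w_{(i)}>\theta$. For fixed $\eta>0$, the quantity $|g(p_{(i)},\theta)|$ is bounded away from $0$ when $|w_{(i)}-\theta|>\eta$. So only $o(n)$ members have log-odds below $\theta-\eta$, and only $o(n)$ nonmembers have log-odds above $\theta+\eta$. By weak convergence,
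\[
\Pr[W>\theta+\eta]\le a\le\Pr[W\ge\theta-\eta].
\]
Let $\eta\to0$ and use $\Pr[W=\theta]=0$ from Lemma~\ref{lem:Psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The claims about $\mathcal A$ are in Lemma~\ref{lem:Psi}. Let $F$ be the distribution function of $\dist$ and $\hat F_n$ the empirical one. Fix $\delta\in(0,1]$ and $\eta>0$. There are $\gamma>0$ and $n_0$ with the following property: if $n\ge n_0$, $\|\hat F_n-F\|_\infty\le\gamma$ and \eqref{eq:top} holds, then both quantities in the theorem are within $\eta$ of their limits. Indeed, otherwise a sequence of counterexamples would contradict Lemma~\ref{lem:deterministic}. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that $\Pr[\|\hat F_n-F\|_\infty>\gamma]\le2e^{-2n\gamma^2}$. So we only need to control \eqref{eq:top} for a suitable $\delta$.

A union bound over sets of $j$ voters gives
\begin{equation}\label{eq:union}
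\Pr[v_{(j)}>x]\le\binom njT(x)^j\le\big(enT(x)/j\big)^j .
\end{equation}
Choose $x_0\ge\eps$ such that $exT(x)/\eps\le\frac12$ for all $x\ge x_0$, and let $\delta=\eps/x_0$. For $1\le j\le\delta n$, the number $x_j=\eps n/j$ is at least $x_0$, and
\[
\Pr[\eqref{eq:top}\text{ fails}]\le\sum_{1\le j\le\delta n}\big(ex_jT(x_j)/\eps\big)^j .
\]
The $j$th term is at most $2^{-j}$, and by \eqref{eq:tail} it tends to $0$ for each fixed $j$. The sum therefore tends to $0$, which proves convergence in probability.

If $\E(1-p)^{-b}<\infty$, then $T(x)=O(e^{-bx})$. Enlarge $x_0$ so that $exT(x)/\eps\le e^{-bx/2}$ for $x\ge x_0$. The sum is then at most $ne^{-b\eps n/2}$.

Finally, suppose $\E V<\infty$. Choose $x\ge\eps$ with $\E(V-x)^+<\eps/2$, and let $\delta=\eps/(2x)$. Since $jv_{(j)}\le jx+\sum_{i\le n}(v_{(i)}-x)^+$, the strong law of large numbers shows that almost surely \eqref{eq:top} holds for all large $n$. Also $\|\hat F_n-F\|_\infty\to0$ almost surely, so Lemma~\ref{lem:deterministic} applies.
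\end{proof}

\subsection{Fluctuations}
Under a local regularity assumption, Lemma~\ref{lem:key} also gives the second-order behavior. The proof is in Appendix~\ref{app:clt}.

\begin{theorem}\label{thm:clt}
Let $\dist$ be nontrivial and satisfy \eqref{eq:tail}. Suppose that $\Theta=\{\theta^\star\}$, that $W$ has a continuous positive density $h$ near $\theta^\star$, and that $J=-\Psi''(\theta^\star)>0$. Then, with $a=S(\theta^\star)$,
\[
\frac{\Ks-an}{\sqrt n}\ \longrightarrow\ \mathcal N\Big(0,\ a(1-a)+\frac{h(\theta^\star)^2}{J^2}\,\E\big[\psi_{\theta^\star}(W)^2\big]\Big)\qquad\text{in distribution.}
\]
\end{theorem}

Appendix~\ref{app:examples} verifies these hypotheses whenever $W$ has a log-concave density and takes both signs. This covers every beta distribution and its truncations to intervals $[L,H]$ with $L<\frac12<H$. For independent draws from $\mathcal U(0,1)$, the fraction $a$ is the constant $\alpha$ of Theorem~\ref{thm:uniform}, the limiting variance is about $0.289$, and $\Psi^\star\approx0.1127$.

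\section{When Can a Dictator Outperform Every Congress?}\label{sec:dictator}
One might expect that, as more mass is placed near $1$, the optimal size passes through intermediate orders such as $\sqrt n$. The next theorem excludes this. If the optimal size merely exceeds $1$ with high probability, then it is already linear.

\begin{theorem}\label{thm:dichotomy}
For a nontrivial distribution $\dist$, the following are equivalent:
\begin{itemize}
\item[(i)] $xT(x)\to0$ as $x\to\infty$;
\item[(ii)] $\Pr[\Ks\ge cn]\to1$ for some $c>0$;
\item[(iii)] $\Pr[\Ks=1]\to0$.
\end{itemize}
Furthermore, if $\E V<\infty$, then $\liminf\Ks/n>0$ almost surely. If $\E V=\infty$, then almost surely $\Ks=1$ for infinitely many $n$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:limit} shows that (i) implies (ii), and (ii) clearly implies (iii). Since $\E V<\infty$ implies (i), the same theorem gives the first almost sure claim.

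For the other claims, let $V_i=\log\frac1{1-p_i}$. Let $\mathcal G_n$ be the event that, among the first $n$ voters, $\err_1<\err_k$ for every odd $k$ with $3\le k\le n$. On this event $\Ks=1$. For $x>0$, let $\mathcal B_n(x)$ be the event that, for every $j\le n-1$, the $j$th largest of $V_1,\dots,V_{n-1}$ is at most $x/(j+1)$. If $V_n>x$ and $\mathcal B_n(x)$ holds, then
\[
-\log\err_1=v_{(1)}>x\ge j\,v_{(j)}\qquad\text{for all }j\ge2.
\]
By Lemma~\ref{lem:bounds}(b), $\mathcal G_n$ then occurs.

Put $M(x)=\sup_{0<y\le x}yT(y)\in(0,x]$, so that $T(x/(j+1))\le2jM(x)/x$. By \eqref{eq:union},
\begin{equation}\label{eq:B}
6enM(x)\le x\quad\Longrightarrow\quad\Pr[\mathcal B_n(x)]\ge1-\sum_{j\ge1}3^{-j}=\frac12 .
\end{equation}
Any of the $n$ voters can play the role of voter $n$. The resulting events are disjoint, because in each of them only the chosen voter has $V_i>x$. Under the hypothesis of \eqref{eq:B} we thus have $\Pr[\mathcal G_n]\ge nT(x)/2$.

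Suppose (i) fails. We claim that there are $c>0$ and $x_r\to\infty$ with $x_rT(x_r)\ge cM(x_r)$. If $M$ is bounded, this follows from $\limsup xT(x)>0$. If $M$ is unbounded, choose $x_r\le r$ with $x_rT(x_r)\ge M(r)/2$, and note that $x_r\ge M(r)/2\to\infty$. Now let
\[
n_r=\Big\lfloor\frac c{6e\,T(x_r)}\Big\rfloor .
\]
Since $\Pr[p=1]=0$, we have $T(x_r)\to0$ and $n_r\to\infty$. Also $6en_rM(x_r)\le x_r$. Hence $\liminf_r\Pr[\mathcal G_{n_r}]\ge c/(12e)$, and (iii) fails. This proves the equivalence.

Finally, suppose $\E V=\infty$. The event that infinitely many $\mathcal G_n$ occur is invariant under finite permutations of the voters. By the Hewitt--Savage zero--one law, it suffices to show that it has positive probability. If (i) fails, this follows from the previous paragraph. Otherwise $M$ is bounded by some constant $C$. Let
\[
\mathcal E_n=\{V_n>6eCn\},\qquad \mathcal B_n=\mathcal B_n(6eCn).
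\]
The events $\mathcal E_n$ are independent and their probabilities have infinite sum, so almost surely infinitely many occur. The event $\mathcal B_n$ has probability at least $\frac12$ and is independent of $(V_n,V_{n+1},\dots)$. As in the Feller--Chung lemma, we split according to the last $n\in[n_1,n_2]$ for which $\mathcal E_n$ occurs, and obtain
\[
\Pr\Big[\bigcup_{n=n_1}^{n_2}\mathcal G_n\Big]\ge\sum_{n=n_1}^{n_2}\Pr[\mathcal B_n]\,\Pr[\mathcal E_n\cap\mathcal E_{n+1}^c\cap\dots\cap\mathcal E_{n_2}^c]\ge\frac12\Pr\Big[\bigcup_{n=n_1}^{n_2}\mathcal E_n\Big].
\]
Letting $n_2\to\infty$ and then $n_1\to\infty$ shows that infinitely many $\mathcal G_n$ occur with probability at least $\frac12$.
\end{proof}

The two criteria in Theorem~\ref{thm:dichotomy} are different. If $T(x)=1/(x\log x)$ for large $x$, then for each large $n$ the optimal congress is very likely to be linear. Yet as the population grows, it almost surely shrinks to a single voter infinitely often.

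\section{Discussion}
In the uniform model, the optimal congress contains slightly more than a quarter of the population, and Theorem~\ref{thm:uniform} gives its exact size for almost all $n$. For sampled competences, linear size is equivalent to a weak tail condition. In particular, no fixed competence distribution makes the cube-root law of \citet{Taagepera} or the square-root law of \citet{AG} optimal with high probability in this model. An epistemic justification of those laws needs a further ingredient, such as a cost per seat, dependent votes, or a distribution that changes with $n$.

Some questions remain open. When \eqref{eq:tail} fails, we show that a dictator is optimal with nonvanishing probability, but we do not describe the full law of $\Ks$. When $\Psi$ has several maximizers, we do not determine how often each is selected. Finally, the rate in the exponential bound of Theorem~\ref{thm:limit} comes from a compactness argument and is not explicit, unlike the probability bound that \citet{RLH} give for their wider interval.

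\appendix
\section*{Appendix}
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:edgeworth}}\label{app:edgeworth}
Since $|\kappa|\le\sigma^2$, the claim is trivial for $\sigma\le1$. Assume $\sigma>1$, and let $\chi(u)=\E e^{\ii u(Y-\ell-1/2)}$. Fourier inversion gives
\[
\Pr[Y=\ell]-\Pr[Y=\ell+1]=-\frac1\pi\int_{-\pi}^\pi\sin(u/2)\operatorname{Im}\chi(u)\dd u .
\]
From $|1-s+se^{\ii u}|^2=1-4s(1-s)\sin^2(u/2)$ we get $|\chi(u)|\le e^{-\sigma^2u^2/5}$ on $[-\pi,\pi]$. The range $|u|>1$ therefore contributes $O(\sigma^{-5})$.

For $|u|\le1$ we have $|1-s+se^{\ii u}|\ge\cos\frac12$, and the second derivative of $\log(1-s+se^{\ii u})$ is
\[
-\frac{s(1-s)e^{\ii u}}{(1-s+se^{\ii u})^2}.
\]
Its derivatives of orders $2$ to $5$ are thus $O(s(1-s))$, uniformly in $s$. The real part of $\log\chi$ is even and its imaginary part is odd. By Taylor's theorem, $\chi=e^{-A-\ii B}$ with
\[
A=\frac{\sigma^2u^2}2+O(\sigma^2u^4),\qquad B=zu+\frac{\kappa u^3}6+O(\sigma^2|u|^5).
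\]
Put $\Lambda=1+\sigma^2u^2$, so that $B=O(|u|\Lambda)$. Using also $A\ge\sigma^2u^2/5$, we obtain
\begin{align*}
\sin(u/2)\sin B&=\frac u2\Big(zu+\frac{\kappa u^3}6\Big)+O(u^4\Lambda^3),\\
e^{-A}&=e^{-\sigma^2u^2/2}+O\big(\sigma^2u^4e^{-\sigma^2u^2/5}\big).
\end{align*}
Multiplying these gives
\[
-\sin(u/2)\operatorname{Im}\chi(u)=\Big(\frac{zu^2}2+\frac{\kappa u^4}{12}\Big)e^{-\sigma^2u^2/2}+O\big(u^4\Lambda^3e^{-\sigma^2u^2/5}\big).
\]
The error term integrates to $O(\sigma^{-5})$, and so does the main term over $|u|>1$. Over the whole real line, the main term integrates to $\sqrt{2\pi}\big(\frac z{2\sigma^3}+\frac\kappa{4\sigma^5}\big)$. Dividing by $\pi$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}
Near $\theta^\star$, equation \eqref{eq:deriv} gives $\Psi'(\theta)=\E\psi_\theta(W)$. Differentiating once more,
\[
\Psi''(\theta)=h(\theta)\tanh(\theta/2)-\E\big[\cosh^{-2}(W/2-\theta)\one\{W>\theta\}\big].
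\]
This is continuous, so $J$ is well defined.

Write $K=\Ks$. By Theorem~\ref{thm:limit}, $K/n\to a$ in probability. Since $h>0$ near $\theta^\star$, we have $S(\theta^\star+\eta)<a<S(\theta^\star-\eta)$ for all $\eta>0$. It follows that $0<a<1$, and that $w_{(K-1)},\dots,w_{(K+2)}$ all tend to $\theta^\star$ in probability. With probability tending to $1$, we therefore have $3\le K\le n-2$, and these four values are finite and distinct. We work on this event.

Let $G(\theta)=\sum_{i\le K}\tanh(w_{(i)}/2-\theta)$. Optimality of $K$ and Lemma~\ref{lem:key}(a) give
\[
G(\theta_K)=D_K>-1,\qquad G(\theta_{K-2})\le D_{K-2}+2<3 .
\]
By continuity there is $\hat\theta\in[\theta_K,\theta_{K-2}]$ with $|G(\hat\theta)|\le3$; take the smallest. Since $w_{(K+2)}<\hat\theta<w_{(K-1)}$, we have $\hat\theta\to\theta^\star$ in probability, and
\begin{equation}\label{eq:Z}
\Big|K-\sum_{i\le n}\one\{w_{(i)}>\hat\theta\}\Big|\le1,\qquad\Big|\sum_{i\le n}\psi_{\hat\theta}(w_{(i)})\Big|\le4 .
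\end{equation}

The rest is the standard argument for estimating equations. Let
\[
\mathbb G_nf=\frac1{\sqrt n}\sum_{i\le n}\big(f(w_{(i)})-\E f(W)\big).
\]
We use two facts from \citet[Example~19.11 and Lemma~19.24]{vdV}. First, a uniformly bounded class of functions of one variable with uniformly bounded variation is Donsker. Second, if random functions $\hat f_n$ in a Donsker class converge to $f$ in $L^2$, in probability, then $\mathbb G_n(\hat f_n-f)=o_P(1)$. These facts apply to $\psi_{\hat\theta}$ and to $\one_{(\hat\theta,\infty)}$, because $W$ has no atom at $\theta^\star$.

The second inequality in \eqref{eq:Z} now gives $\sqrt n\,\Psi'(\hat\theta)=-\mathbb G_n\psi_{\theta^\star}+o_P(1)$. Since $\Psi'(\hat\theta)=-(J+o_P(1))(\hat\theta-\theta^\star)$, we get
\[
\sqrt n(\hat\theta-\theta^\star)=J^{-1}\mathbb G_n\psi_{\theta^\star}+o_P(1).
\]
The first inequality in \eqref{eq:Z} then yields
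\begin{align*}
\frac{K-an}{\sqrt n}&=\mathbb G_n\one_{(\theta^\star,\infty)}+\sqrt n\big(S(\hat\theta)-S(\theta^\star)\big)+o_P(1)\\
&=\mathbb G_n\Big(\one_{(\theta^\star,\infty)}-\frac{h(\theta^\star)}J\psi_{\theta^\star}\Big)+o_P(1).
\end{align*}
The variables $\one\{W>\theta^\star\}$ and $\psi_{\theta^\star}(W)$ are uncorrelated, since their product is $\psi_{\theta^\star}(W)$, which has mean zero. The central limit theorem completes the proof. \qed

\section{Distribution Examples}

\subsection{Constants for the uniform distribution}\label{app:constants}
With $t=e^{2\theta}$, direct integration gives
\[
(t-2+t^{-1})\int_0^\alpha s(q,\theta)\dd q=(t-1)\alpha-\log\big(1+(t-1)\alpha\big).
\]
Apply $t\,\partial_t$ once and then twice, using $t\,\partial_ts=s(1-s)$. At $t=(1-\alpha)^2/\alpha^2$ the integral equals $\alpha/2$, because $m(\alpha)=0$. At this value of $t$ we obtain
\begin{align*}
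(t-2+t^{-1})I_2&=\tfrac\alpha2(t+t^{-1})-(1-\alpha),\\
(t-2+t^{-1})I_3&=(t-t^{-1})\big(\tfrac\alpha2-2I_2\big)-\alpha(1-\alpha).
\end{align*}
Thus $I_2\approx0.053741$, $I_3\approx-0.003086$ and $\lambda\approx0.64102$, and \eqref{eq:beta} gives $\beta\approx-0.1374$.

For $\dist=\mathcal U(0,1)$, equation \eqref{eq:deriv} reads $\Psi'(\vartheta(x))=x\,m(x)$ for $x\in(0,\frac12)$. Hence $\Theta=\{\vartheta(\alpha)\}$ and $a=\alpha$. Moreover $h(\theta^\star)=\alpha(1-\alpha)$, $J=\lambda h(\theta^\star)$ and $\E[\psi_{\theta^\star}(W)^2]=\alpha-4I_2$. The variance in Theorem~\ref{thm:clt} is
\[
\alpha(1-\alpha)+\frac{\alpha-4I_2}{\lambda^2}\approx0.289 .
\]
Integrating $g(1-q,\theta^\star)$ over $q\in[0,\alpha]$ and using \eqref{eq:alpha} gives $\Psi^\star=\frac{\alpha(1-2\alpha)}{2(1-\alpha)^2}\approx0.1127$.

\subsection{Distributions satisfying Theorem~\ref{thm:clt}}\label{app:examples}
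Suppose that $W$ has a log-concave density $h$ and that $0<\Pr[W>0]<1$. A log-concave density has exponentially decaying tails, and $V\le\max(W,0)+\log2$. So \eqref{eq:tail} and both moment conditions of Theorem~\ref{thm:limit} hold.

Every $\theta>0$ with $S(\theta)>0$ lies in the interior of the support of $W$, where $h$ is positive and continuous. For such $\theta$, let $Z_\theta$ have the law of $W-\theta$ given $W>\theta$, and put
\[
R(\theta)=\frac{\Psi'(\theta)}{S(\theta)}=\E\tanh\frac{Z_\theta-\theta}2 .
\]
The function $R$ is differentiable, by the formula for $\Psi''$ in Appendix~\ref{app:clt}. The survival function of a log-concave density is log-concave \citep{Prekopa}. Hence $\Pr[Z_\theta>z]=S(\theta+z)/S(\theta)$ is nonincreasing in $\theta$ for each $z\ge0$. For small $\eta>0$ it follows that
\[
R(\theta+\eta)\le\E\tanh\frac{Z_\theta-\theta-\eta}2,\qquad\text{and so}\qquad R'(\theta)\le-\frac12\,\E\cosh^{-2}\frac{Z_\theta-\theta}2<0 .
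\]
Thus $R$ has at most one zero. By Lemma~\ref{lem:Psi}, $\Theta$ is a single point $\theta^\star$, and $J=-S(\theta^\star)R'(\theta^\star)>0$. All hypotheses of Theorem~\ref{thm:clt} hold.

\begin{itemize}
\item For $\mathrm{Beta}(b_1,b_2)$ with $b_1,b_2>0$, we have $h(w)\propto e^{b_1w}(1+e^w)^{-b_1-b_2}$. This is log-concave, and it remains so after truncation to an interval.
\item In particular, for $\mathcal U(0.1,0.9)$ we have $\theta^\star=\vartheta(x)$, where $x$ is the unique solution in $(0.1,0.5)$ of $\int_{0.1}^x\tau_x(q)\dd q=0$. Numerically $x\approx0.34196$, so almost surely $\Ks/n\to(x-0.1)/0.8\approx0.302$.
\end{itemize}

\end{document}
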